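# Learning Internal Representations from Fewer Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is learnt from $n$ tasks, with $m$ examples of each. When nothing is assumed about the tasks, the known bounds for finding a representation within $\varepsilon$ of the best require $m$ to be of order at least $1/\varepsilon^2$, however large $n$ is. It is shown that fewer examples suffice if the empirical loss is replaced by a different estimate.

Let the output functions have dimension $d$ in the sense of covering numbers (VC-dimension or pseudo-dimension $d$ is enough), and let $\kappa$ be the logarithm of the capacity of the representation space. Put $\beta=\min\{1/2,1/d\}$ and $\Lambda=\min\{m,\ln(en/\kappa)\}$. For fixed $d$, the best accuracy that can be guaranteed is of order
$$\sqrt{\kappa/n}+m^{-1/2}\Lambda^{-\beta+o(1)}.$$
Both upper and lower bounds are proved. In particular, $o(1/\varepsilon^2)$ examples per task suffice with no increase in the order of the number of tasks. If the number of tasks is unrestricted, the number of examples needed per task is $\varepsilon^{-\max\{1,\,2d/(d+2)\}+o(1)}$.

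# 1 Introduction

In many learning environments tasks are plentiful, but examples of any one task are scarce. A handwriting recogniser may have access to a great many writers, each of whom supplies a few lines. It is therefore important to know how far additional tasks can compensate for a shortage of examples within each.

The question can be posed in the model of Baxter (1994). A task is a probability measure $P$ on $Z=X\times Y$, and an *environment* is a probability measure $Q$ on tasks. Hypotheses have the structure
$$X\xrightarrow{\ \mathcal F\ }V\xrightarrow{\ \mathcal G\ }A.$$
Given a loss function $l\colon Y\times A\to[0,1]$, write $l_{g\circ f}(x,y)=l(y,g(f(x)))$, and write $Ph$ for $\int h\,dP$. The *true loss* of a representation $f\in\mathcal F$ is
$$E^*_{\mathcal G}(f,Q)=\int\inf_{g\in\mathcal G}P\,l_{g\circ f}\;dQ(P).$$
The learner receives an $(n,m)$ sample $\mathbf z$. Each of its independent rows $\vec z_1,\dots,\vec z_n$ is obtained by drawing a task from $Q$ and then $m$ examples from that task.

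The main theorem of Baxter (1994), theorem 3.8, compares the true loss with the *empirical loss*, which is the average over the rows of the smallest training error attainable with $f$. For additive accuracy $\varepsilon$ and fixed confidence, its conditions have the form
$$n\gtrsim\frac{\kappa}{\varepsilon^2},\qquad m\gtrsim\frac1{\varepsilon^2}\Big[\ln\mathcal C(c\varepsilon,l_{\mathcal G})+\frac\kappa n\Big],\tag{1}$$
where $\mathcal C$ denotes capacity and $\kappa$ is the logarithm of the capacity of $\mathcal F$.

The factor $1/\varepsilon^2$ in the condition on $m$ remains in Baxter (2000) and in Maurer et al. (2016). Aliakbarpour et al. (2024), theorem 5.9, obtain $m=O((d+\ln(1/\varepsilon))/\varepsilon^2)$ for classifiers of VC-dimension $d$. They also show that far fewer examples can suffice in the *realisable* case, in which some representation has zero true loss. Alon et al. (2024) analyse the realisable case further and leave the agnostic case for future work.

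Here no assumption is made on $Q$. The empirical loss is then biased by an amount of order $1/\sqrt m$, and averaging over tasks does nothing to a bias. Averaging does reduce variance, however. The learner should therefore use an estimate with smaller bias and accept a larger variance. The present paper determines how much can be gained in this way.

The closest precedent concerns populations of coins. Tian et al. (2017) and Vinayak et al. (2019) show that the distribution of the biases of $n$ coins, each tossed $m$ times, can be recovered to accuracy $1/m$ or $1/\sqrt{m\ln n}$, depending on the regime. This is essentially the case of two classifiers. For a general class $\mathcal G$, infinitely many dependent losses compete for the infimum. It turns out that the exponent for coins persists up to dimension two, and beyond that is replaced by $1/d$.

Several known ideas are used. Polynomial approximation and moment matching for nonsmooth functionals come from Lepski et al. (1999) and Cai and Low (2011). Extrapolation in the sample size or noise level goes back to Good and Toulmin (1956) and Cook and Stefanski (1994); Polyanskiy and Wu (2019) treat related problems by complex analysis. That a conjunction of $N$ bits has approximate degree of order $\sqrt N$ is due to Nisan and Szegedy (1994). The new step in the upper bound is to apply this last fact along a chain of covers, in the sense of Dudley (1978), and to extrapolate each level of the chain by a different amount.

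## 1.1 Overview

Section 2 treats a single task and states the theorem that exchanges bias for variance. Section 3 derives the main bound for representation learning, and states a lower bound with the same exponents. The longer proofs are in the appendices. Appendix A proves the single-task theorem, appendix B proves the lower bound, and appendix C bounds the capacity of linear representations.

# 2 Estimating the Loss on a Single Task

The dimension of a class of loss functions is defined, and two standard deviation bounds are recalled. A theorem is then given on the bias with which the least true loss in the class can be estimated.

## 2.1 The General Problem

Let $\mathcal H$ be a class of functions $Z\to[0,1]$. The quantity to be estimated from $m$ independent examples is
$$\Phi(P)=\inf_{h\in\mathcal H}Ph.$$
Denote by $\mathcal N(\rho,\mathcal H,\cdot)$ the size of a smallest $\rho$-cover of $\mathcal H$ by its own members. The *capacity* is $\mathcal C(\rho,\mathcal H)=\sup_P\mathcal N(\rho,\mathcal H,L^1(P))$. Suprema and choices of covers are assumed measurable throughout; this can always be arranged for countable classes.

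**Definition 2.1.** $\mathcal H$ has *dimension* $d>0$, with constant $c_0\ge1$, if
$$\mathcal N(\rho,\mathcal H,L^2(P))\le(c_0/\rho)^{2d}$$
for every probability measure $P$ and every $0<\rho\le1$.

Since $P(h-h')^2\le P|h-h'|$, a bound $\mathcal C(\rho,\mathcal H)=O(\rho^{-d})$ implies dimension $d$. By Haussler (1995), a class of VC-dimension or pseudo-dimension $d$ satisfies $\mathcal C(\rho,\mathcal H)\le e(d+1)(2e/\rho)^d$, and so has dimension $d$.

From now on
$$\beta=\min\{1/2,\,1/d\},\qquad0<\gamma<\beta.$$
The letters $C$ and $c$ denote positive constants that depend only on $c_0,d,\gamma$ and may change from line to line.

## 2.2 Deviation of Empirical and True Loss

Let $\hat P$ be the empirical measure of $m$ examples from $P$. Theorem 3 of Haussler (1992), with $\alpha=1/2$, gives for any class of $[0,1]$-valued functions and any $\nu>0$,
$$\Pr\{\exists h\in\mathcal H\colon Ph>3\hat Ph+\nu\}\le4\,\mathcal C(\nu/16,\mathcal H)\,e^{-\nu m/64}.\tag{2}$$
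If $\mathcal H$ has dimension $d$, corollary 5.1 of Chernozhukov et al. (2014) gives, for $0<\sigma\le1$,
$$\mathbb E\sup_{P(h-h')^2\le\sigma^2}|(P-\hat P)(h-h')|\le C\left(\sigma\sqrt{\frac{\ln(e/\sigma)}m}+\frac{\ln(e/\sigma)}m\right).\tag{3}$$
Taking $\sigma=1$ and fixing $h'$ shows that $\sup_h|(P-\hat P)h|$ has mean at most $C/\sqrt m$. Its variance is at most $1/m$ by the Efron–Stein inequality, so
$$\mathbb E\sup_h|(P-\hat P)h|^2\le C/m.\tag{4}$$

## 2.3 Bounding the Bias

By (4), the bias of $\Phi(\hat P)$ is $O(1/\sqrt m)$. This order is attained already by $\mathcal H=\{\frac12,\frac12+\frac12\xi\}$, where $\xi$ is a fair sign. An estimate allowed to take large values can do better.

**Theorem 2.1.** *Let $\mathcal H$ have dimension $d$, and let $1\le L\le m$. There is a function $T\colon Z^m\to\mathbb R$ with $|T|\le1+e^L/\sqrt m$ such that, for every probability measure $P$,*
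$$|P^mT-\Phi(P)|\le\frac C{\sqrt m\,L^\gamma}.$$

The proof is in appendix A.

# 3 Representation Learning

Theorem 2.1 is now applied to each row of an $(n,m)$ sample. This gives an estimate of the true loss that is accurate for all representations at once. The resulting sample sizes are then compared with a lower bound valid for every learner.

## 3.1 General Framework

Assume that $l_{\mathcal G}=\{(v,y)\mapsto l(y,g(v))\colon g\in\mathcal G\}$ has dimension $d$. Passing to image measures shows that each class $l_{\mathcal G\circ f}=\{l_{g\circ f}\colon g\in\mathcal G\}$ then has dimension $d$, with the same constant.

Baxter measures the size of $\mathcal F$ by $\mathcal C^*_{l_{\mathcal G}}(\varepsilon,\mathcal F)$. This is the supremum over $P$ of the $\varepsilon$-covering number of $\mathcal F$ in the pseudo-metric $P\sup_g|l_{g\circ f}-l_{g\circ f'}|$. A smaller capacity is enough here.

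**Definition 3.1.** For $\vec z\in Z^m$, let $\Delta_{f,f'}(\vec z)$ be the Hausdorff distance between $l_{\mathcal G\circ f}$ and $l_{\mathcal G\circ f'}$ in $L^1$ of the empirical measure of $\vec z$. Each probability measure $M$ on $Z^m$ gives a pseudo-metric $M\Delta_{f,f'}$ on $\mathcal F$. Let $\mathcal C_m(\varepsilon,\mathcal F)$ be the supremum over $M$ of the corresponding $\varepsilon$-covering numbers.

Pairing $g\circ f$ with $g\circ f'$ gives $\Delta_{f,f'}(\vec z)\le\frac1m\sum_j\sup_g|l_{g\circ f}(z_j)-l_{g\circ f'}(z_j)|$. Hence
$$\mathcal C_m(\varepsilon,\mathcal F)\le\mathcal C^*_{l_{\mathcal G}}(\varepsilon,\mathcal F)\qquad\text{for all }m.\tag{5}$$

## 3.2 Bounds for Representation Learning

Fix $0<\varepsilon,\delta<1$, and suppose that
$$\kappa\ge\ln\frac{8\,\mathcal C_m(\varepsilon/1536,\mathcal F)}\delta,\qquad n\ge\frac{20000\,\kappa}{\varepsilon^2}.\tag{6}$$
Put $r=n/\kappa$ and $L=\min\{m,\frac14\ln r\}$, so that $L\ge1$. The rows of $\mathbf z$ have common law $M_Q=\int P^m\,dQ(P)$.

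Let $\hat M$ be the empirical measure of the first $n_1=\lfloor n/2\rfloor$ rows. Choose a smallest $\varepsilon/48$-cover $F$ of $\mathcal F$ in the pseudo-metric $\hat M\Delta$, and let $\bar f$ be a point of $F$ nearest to $f$. Let $T_f$ be the function given by theorem 2.1 for the class $l_{\mathcal G\circ f}$. Define the *corrected empirical loss* by
$$\hat E(f,\mathbf z)=\frac1{n-n_1}\sum_{i>n_1}T_{\bar f}(\vec z_i).$$
Its error has two parts: that of replacing $f$ by $\bar f$, and that of estimating the true loss of $\bar f$.

**The First Inequality.**

**Lemma 3.1.** *With probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies*
$$|E^*_{\mathcal G}(f,Q)-E^*_{\mathcal G}(\bar f,Q)|\le\frac\varepsilon4+\frac{C\ln(2m)}m.$$

**Proof.** Fix $f,f'$ and a task $P$. The class $\{|l_{g\circ f}-l_{g'\circ f'}|\colon g,g'\in\mathcal G\}$ has $\rho$-capacity at most $(2c_0/\rho)^{4d}$. Apply (2) to it with $\nu=C\ln(2m)/m$. Except with probability $1/m$, the Hausdorff distance between $l_{\mathcal G\circ f}$ and $l_{\mathcal G\circ f'}$ in $L^1(P)$ is at most $3\Delta_{f,f'}(\vec z)+\nu$. That distance is at most one, and it bounds the difference between the least true losses of the two classes. Averaging over $\vec z$ and $P$ gives
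$$|E^*_{\mathcal G}(f,Q)-E^*_{\mathcal G}(f',Q)|\le3M_Q\Delta_{f,f'}+C\ln(2m)/m.\tag{7}$$

By the triangle inequality for $\Delta$, the class $\{\Delta_{f,f'}\}$ has $\rho$-capacity at most $\mathcal C_m(\rho/2,\mathcal F)^2$. Apply (2) to this class and the first $n_1$ rows, with $\nu=\varepsilon/48$. By (6), $\varepsilon n_1/3072\ge2\kappa$, so the exceptional probability is at most $\delta/2$. Outside the exceptional event, every $f$ satisfies
$$M_Q\Delta_{f,\bar f}\le3\hat M\Delta_{f,\bar f}+\varepsilon/48\le\varepsilon/12.$$
Substitute this in (7). $\Box$

**The Second Inequality.**

**Lemma 3.2.** *With probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies*
$$|\hat E(f,\mathbf z)-E^*_{\mathcal G}(\bar f,Q)|\le\frac\varepsilon4+\frac C{\sqrt m\,L^\gamma}.$$

**Proof.** Condition on the first $n_1$ rows, which fixes $F$. For $f\in F$, theorem 2.1 gives
$$|M_QT_f-E^*_{\mathcal G}(f,Q)|\le Cm^{-1/2}L^{-\gamma},\qquad|T_f|\le B:=1+r^{1/4}/\sqrt m.$$
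At least $n/2$ rows remain. By Hoeffding's inequality, the average of each $T_f$, $f\in F$, over those rows is within $2B/\sqrt r$ of its mean, except with total probability $2|F|e^{-\kappa}\le\delta/2$. Finally,
$$\frac{2B}{\sqrt r}=\frac2{\sqrt r}+\frac{2r^{-1/4}}{\sqrt m}\le\frac\varepsilon4+\frac{2}{\sqrt m\,L^\gamma},$$
because $r^{-1/4}\le e^{-L}\le L^{-\gamma}$. $\Box$

**Main Bound.**

**Theorem 3.3.** *Let $l_{\mathcal G}$ have dimension $d$, and let $0<\gamma<\min\{1/2,1/d\}$. Let $0<\varepsilon,\delta<1$ and $\kappa\ge\ln\big(8\,\mathcal C_m(\varepsilon/1536,\mathcal F)/\delta\big)$. There is a constant $C=C(c_0,d,\gamma)$ such that if*
$$n\ge\frac{20000\,\kappa}{\varepsilon^2}\qquad\text{and}\qquad m\ge C\max\left\{\frac1{\varepsilon^2\,(\ln(n/\kappa))^{2\gamma}},\ \frac1{\varepsilon^{2/(1+2\gamma)}}\right\},$$
*then, for every environment $Q$,*
$$\Pr\Big\{\sup_{f\in\mathcal F}|\hat E(f,\mathbf z)-E^*_{\mathcal G}(f,Q)|>\varepsilon\Big\}\le\delta.$$
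*In particular, with probability at least $1-\delta$, a representation minimising $\hat E$ has true loss within $2\varepsilon$ of the infimum over $\mathcal F$.*

**Proof.** Since $L\le m$ and $\gamma<1/2$, one has $\ln(2m)/m\le Cm^{-1/2}L^{-\gamma}$. The two lemmas therefore bound the supremum by $\varepsilon/2+Cm^{-1/2}L^{-\gamma}$ with probability at least $1-\delta$. The two conditions on $m$ make the last term at most $\varepsilon/2$ in the cases $L=\frac14\ln r$ and $L=m$ respectively. $\Box$

By (5), Baxter's capacity may be substituted for $\mathcal C_m$. The proof uses $f$ only through the class $l_{\mathcal G\circ f}$, so it also applies to any family of hypothesis spaces whose loss classes have dimension $d$ with a common constant.

## 3.3 A Lower Bound

**Theorem 3.4.** *Let $d>0$, let $m\ge1$ and $n\ge\kappa\ge1$ be integers, and put $\Lambda=\min\{m,\ln(en/\kappa)\}$. There is a learning problem, with $|\mathcal F|=2^\kappa$ and $l_{\mathcal G}$ of dimension $d$ (with $c_0=1$), that has the following property. For every learner $\mathcal A$ with values in $\mathcal F$, randomised or not, there is an environment $Q$ in which*
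$$E^*_{\mathcal G}(\mathcal A(\mathbf z),Q)-\min_fE^*_{\mathcal G}(f,Q)\ge c\left(\sqrt{\frac\kappa n}+\frac1{\sqrt m\,\Lambda^\beta\ln^2(2\Lambda)}\right)$$
*with probability at least $1/7$. Here $c>0$ depends only on $d$.*

*Suppose further that $d$ is an integer, and that either $d\le2$ or $\ln(en/\kappa)\le m^{1/4}$. Then the same bound holds for a binary classification problem with zero–one loss in which $\mathcal G$ has VC-dimension at most $d$.*

The proof is in appendix B.

## 3.4 Discussion

For $|\mathcal F|=2^\kappa$ and fixed $\delta$, theorem 3.3 guarantees accuracy
$$O\big(\sqrt{\kappa/n}+m^{-1/2}\Lambda^{-\gamma}\big)\qquad\text{for every }\gamma<\beta.$$
Theorem 3.4 shows that no exponent above $\beta$ is possible. For fixed $d$, the two ends of the trade-off are as follows.

| Number of tasks | Earlier bounds on $m$ | Necessary and sufficient $m$, in the worst case |
|---|---|---|
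| order $\kappa/\varepsilon^2$ | at least $\varepsilon^{-2}$ | $\varepsilon^{-2}(\ln\frac1\varepsilon)^{-2\beta+o(1)}$ |
| unrestricted | at least $\varepsilon^{-2}$ | $\varepsilon^{-\max\{1,\,2d/(d+2)\}+o(1)}$ |

The second line is reached with $n=\kappa e^m$ tasks. The lower bound also shows that saving a power of $1/\varepsilon$ in $m$ forces $\ln(n/\kappa)$ to grow like a power of $1/\varepsilon$.

**Example 3.1.** Let $\mathcal F$ be the linear maps $\mathbb R^p\to\mathbb R^k$ and let $\mathcal G$ be the affine threshold functions, with zero–one loss. Then $d=k+1$, and appendix C shows that
$$\ln\mathcal C_m(\varepsilon,\mathcal F)=O\big(pk\,(k\ln(2m)+\ln(1/\varepsilon))\big).$$
The proper agnostic learner of Aliakbarpour et al. (2024) uses $\tilde O(pk^2/\varepsilon^4)$ tasks and $O(k\ln(1/\varepsilon)/\varepsilon^2)$ examples of each. For fixed $k$, theorem 3.3 needs $\tilde O(p/\varepsilon^2)$ tasks and $o(1/\varepsilon^2)$ examples of each. With enough tasks, $\varepsilon^{-2(k+1)/(k+3)-o(1)}$ examples of each suffice.

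The improvement concerns the dependence on accuracy for fixed $d$. The growth of $C$ with $d$ has not been optimised, and no claim of computational efficiency is made. Baxter's theorem is stated for the relative deviation $d_\nu(x,y)=|x-y|/(\nu+x+y)$. Taking $\varepsilon=\alpha\nu$ gives $d_\nu\le\alpha$, so the improvement carries over for each fixed $\nu$ as $\alpha\to0$. No improvement is claimed as $\nu\to0$ with $\alpha$ fixed. Finally, for zero–one loss with $d\ge3$ and $\ln(en/\kappa)>m^{1/4}$, it remains open whether the exponent in theorem 3.3 is the best possible.

# Appendix A. The Single-Task Theorem

Three lemmas are needed for theorem 2.1. The first two allow a function of low degree to be evaluated, in expectation, as if the sample were larger than it is. The third supplies a function of low degree that approximates a minimum over a tree.

## A.1 Extrapolation

**Lemma A.1.** *For $K\ge1$ and an integer $t\ge1$, there are real numbers $\tau_0,\dots,\tau_{t-1}\ge1$ and $\alpha_0,\dots,\alpha_{t-1}$, with $\sum_i|\alpha_i|\le(8eK)^t$, such that*
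$$\Big|\varphi(1/K)-\sum_i\alpha_i\varphi(\tau_i)\Big|\le2Ke^{-t/(4K)}$$
*whenever $\varphi$ is holomorphic and $|\varphi|\le1$ on $\{\operatorname{Re}\tau>0\}$.*

**Proof.** The substitution $\tau=(1+\zeta)/(1-\zeta)$ turns $\varphi$ into a function $\tilde\varphi$ on the unit disc. The point $1/K$ corresponds to $\zeta_*=(1-K)/(1+K)$. With $x=1/(4K)$, one has $|\zeta_*|\le1-4x$.

Take the nodes $\zeta_j=jx/t$, $0\le j<t$, which correspond to points $\tau_j\ge1$. Let the $\alpha_j$ be the coefficients of Lagrange interpolation from these nodes to $\zeta_*$. By Hermite's formula the interpolation error is
$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=1-x}\frac{\tilde\varphi(\zeta)}{\zeta-\zeta_*}\prod_j\frac{\zeta_*-\zeta_j}{\zeta-\zeta_j}\,d\zeta.$$
Each factor in the product has modulus at most $(1-3x)/(1-2x)\le1-x$, and $|\zeta-\zeta_*|\ge3x$. This gives the error bound. Also
$$\sum_j|\alpha_j|\le\sum_j\frac{(t/x)^{t-1}}{j!\,(t-1-j)!}=\frac{(8Kt)^{t-1}}{(t-1)!}\le(8eK)^t.\qquad\Box$$

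**Definition A.1.** For $\tau>0$, define the random measure
$$P^{[\tau]}=\tau\sum_{i=1}^{N_\tau}\xi_i\delta_{z_i}.$$
Here $N_\tau$ is Poisson with mean $1/\tau$, the $\xi_i$ are exponential with mean one, the $z_i$ have law $P$, and all are independent.

Conditioning on $N_\tau$ shows that, for bounded real $u$,
$$\mathbb Ee^{\mathrm iP^{[\tau]}u}=\exp\Big(P\frac{\mathrm iu}{1-\mathrm i\tau u}\Big),\qquad\mathbb Ee^{(P^{[\tau]}-P)u}=\exp\Big(P\frac{\tau u^2}{1-\tau u}\Big).\tag{8}$$
The second formula requires $\tau\|u\|_\infty<1$.

**Definition A.2.** Let $S\ge1$ be an integer and $\Sigma=\{-S,\dots,S\}$. To *round* a real number $x$, draw a fresh uniform $U\in[0,1)$ and form $\lfloor x+U\rfloor$. Return this integer if it lies in $\Sigma$, and return $0$ otherwise. A function on $\Sigma^N$ has *degree at most $D$* if it is a sum of functions each depending on at most $D$ coordinates.

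**Lemma A.2.** *Let $\psi_1,\dots,\psi_N$ be bounded real functions, and let $x_1,\dots,x_N$ be real numbers. Let $w_e$ be the rounding of $P^{[\tau]}\psi_e-x_e$. If $R$ has degree at most $D$, then $\tau\mapsto\mathbb ER(w)$ extends holomorphically to $\{\operatorname{Re}\tau>0\}$, where its modulus is at most $(1+4SN)^D\|R\|_\infty$.*

**Proof.** Expand $R$ in the products
$$\prod_{e\in I}\mathbf 1[w_e=a_e],\qquad|I|\le D,\quad a_e\in\Sigma\setminus\{0\}.$$
By inclusion–exclusion, the coefficient of such a product is an alternating sum of $2^{|I|}$ values of $R$. The absolute values of the coefficients therefore sum to at most
$$\sum_{i\le D}\binom Ni(4S)^i\|R\|_\infty\le(1+4SN)^D\|R\|_\infty.$$
It remains to show that the mean of each product has an extension bounded by one.

The probability that $x$ is rounded to $a\ne0$ is $(1-|x-a|)_+$. The function $(1-|x|)_+$ is the characteristic function of the Fejér probability density. Thus the mean of a product is an average, over a probability measure not depending on $\tau$, of unimodular constants times $\mathbb Ee^{\mathrm iP^{[\tau]}u}$, with $u$ in the real span of the $\psi_e$. For real $u$ and $\operatorname{Re}\tau>0$,
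$$\operatorname{Re}\frac{\mathrm iu}{1-\mathrm i\tau u}=-\frac{u^2\operatorname{Re}\tau}{|1-\mathrm i\tau u|^2}\le0,\qquad\Big|\frac{\mathrm iu}{1-\mathrm i\tau u}\Big|\le\frac1{\operatorname{Re}\tau}.$$
So the first expression in (8) is holomorphic and bounded by one in the half-plane. The same is then true of the average. $\Box$

## A.2 Minima over Trees

Consider a rooted tree whose leaves all have depth $J$, and whose nodes have at most $2k$ children. Each leaf $v$ carries an integer $o_v\ge0$, and $\min_vo_v=0$. Given weights $w_e$ on the nodes other than the root, put
$$\Psi(w)=\min_v\Big(o_v+\sum_{e\text{ on the path to }v}w_e\Big).$$

**Lemma A.3.** *On weights from $\Sigma$ there is a function $R$ with $|R|\le JS$ and $|R-\Psi|\le1$. For each $j$ it has degree at most $q^j$ in the weights of depth $j$, the other weights being fixed. Here $q=O\big(\sqrt k\,\ln(4JS(2k)^J)\big)$.*

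**Proof.** Let $\eta=1/(2JS(2k)^J)$, and let $\mathrm{Ch}_t$ be the Chebyshev polynomial of degree $t$. For at most $2k$ bits $x_i$, put $u=\sum_i(1-x_i)$ and
$$p(x)=\left[\frac{\mathrm{Ch}_t(1+(1-u)/k)}{\mathrm{Ch}_t(1+1/k)}\right]^2.$$
One has $\mathrm{Ch}_t(1+1/k)\ge2^{t/\sqrt k-1}$. So, with $q=2t$ of the stated order, $p$ equals one when every bit is one and lies in $[0,\eta]$ otherwise. Replace $p$ by its multilinear form. On the whole unit cube, it then takes values in $[0,1]$ and is within $\eta$ of $\prod_ix_i$.

Let $\Psi_e$ be the analogue of $\Psi$ for the subtree rooted at $e$, and put $I_{e,y}=\mathbf 1[\Psi_e>y]$ for integers $y$. At a leaf this is a constant. At any other node,
$$I_{e,y}=\prod_{e'\text{ child of }e}\ \sum_{a\in\Sigma}\mathbf 1[w_{e'}=a]\,I_{e',y-a}.$$
Define $\tilde I_{e,y}$ by the same recursion with $p$ in place of the product. Its values lie in $[0,1]$. Passing from children to parent turns an error bound $x$ into $\eta+2kx$, so the error at the root is at most $\eta(2k)^J$. By induction, if $e$ has depth $i<j$, then $\tilde I_{e,y}$ has degree at most $q^{j-i}$ in the weights of depth $j$.

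Since $\Psi$ is an integer in $[-JS,JS]$, the function $R=-JS+\sum_{y=-JS}^{JS-1}\tilde I_{\mathrm{root},y}$ has the required properties. $\Box$

## A.3 Proof of Theorem 2.1

Fix an integer $J\ge2$ so large that $(J-1)/\omega\ge\gamma$, where $\omega=3+J/\beta$. By (4), the least empirical loss satisfies the theorem for any bounded range of $L$. It may therefore be assumed that $L$, and hence $m$, exceeds a sufficiently large constant. Put
$$b=\lfloor L^{1/\omega}\rfloor,\quad s=b^J,\quad S=s^2,\quad k=\lceil(c_0b)^{2d}\rceil,\quad m_0=\Big\lfloor\frac m{8J+1}\Big\rfloor,\quad\lambda=s\sqrt{m_0}.$$
Then $S\le m^{1-3/\omega}\le m_0$ and $\sqrt m\le\lambda\le m$.

Take from the sample a pilot block of $m_0$ examples and $J$ further disjoint blocks of $8m_0$ examples each. In this proof $\hat P$ is the empirical measure of the pilot block.

**The Tree.** For $1\le j\le J$, choose a $b^{-j}$-cover of $\mathcal H$ in $L^2(\hat P)$ with at most $k^j$ members. Let $\pi_j$ map $\mathcal H$ to nearest points of that cover.

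The leaves of the tree are the members of $\pi_J(\mathcal H)$, each labelled by itself. Given the nodes of depth $j\ge2$, classify them by the image of their label under $\pi_{j-1}$. Split each class into groups of size $2k$, with at most one smaller group left over. Give each group a parent, labelled by the common image.

The numbers $N_j$ of nodes of depth $j$ satisfy $N_{j-1}\le N_j/(2k)+k^{j-1}$. Hence $N_j\le2k^j$ for all $j$. Attach the nodes of depth one to a root labelled by the zero function.

For a node $e$ of depth $j\ge1$, let $\psi_e$ be its label minus that of its parent. Then $|\psi_e|\le1$ and $\hat P\psi_e^2\le b^{-2(j-1)}$. The $\psi_e$ on the path to a leaf $v$ sum to $v$.

Let $\Omega$ be the event that
$$P(h-h')^2\le3\hat P(h-h')^2+1/S\qquad\text{for all }h,h'\in\mathcal H.$$
The squared differences have $\rho$-capacity at most $(4c_0/\rho)^{4d}$. So (2) gives
$$\Pr(\Omega^c)\le CS^{4d}e^{-m_0/(64S)}\le C/m.$$
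On $\Omega$,
$$P\psi_e^2\le4b^{-2(j-1)}\ \text{ at depth }j,\qquad P(h-\pi_Jh)^2\le4/S.\tag{9}$$

Put $\theta(h)=\lambda(P-\hat P)h$ and $\theta_e=\theta(\psi_e)$, and define
$$\Theta=\sup_{h\in\mathcal H}|\theta(h)|,\qquad\Theta'=\sup_{P(h-h')^2\le4/S}|\theta(h-h')|.$$
By (4) and (3),
$$\mathbb E\,\Theta^2\le CS,\qquad\mathbb E\,\Theta'\le C\ln b.\tag{10}$$
Give the leaf $v$ the offset $o_v=\big\lfloor\lambda\big(\inf_{\pi_Jh=v}\hat Ph-\Phi(\hat P)\big)\big\rfloor$. These offsets are nonnegative integers with minimum zero. Now
$$\lambda(\Phi(P)-\Phi(\hat P))=\inf_h\big[\lambda(\hat Ph-\Phi(\hat P))+\theta(h)\big].$$
On $\Omega$, replacing $\theta(h)$ by $\theta(\pi_Jh)$ costs at most $\Theta'$. Hence, on $\Omega$,
$$\big|\lambda(\Phi(P)-\Phi(\hat P))-\Psi(\theta)\big|\le1+\Theta'.\tag{11}$$
Let $R$ be given by lemma A.3, for which $q\le Cb^d\ln b$. The tree and $R$ are determined by the pilot block, on which the next two steps are conditioned.

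**An Ideal Estimate.** Let $\mu_{j,\tau}$ be the joint law of the roundings of
$$\lambda\big(P^{[\tau/m_0]}-\hat P\big)\psi_e,\qquad e\text{ of depth }j.$$
Put $K_j=b^{2(J-j+1)}$ and $\mu_j=\mu_{j,1/K_j}$, and let $\mu=\mu_1\times\dots\times\mu_J$. Sampling from $\mu_j$ would take about $K_jm_0$ examples, which are not available. The accuracy that such a sample would give is computed first.

Suppose $\Omega$ holds, and let $\tau=1/(K_jm_0)$. At depth $j$, one has $\tau\lambda\le1/4$, and $\tau\lambda^2P\psi_e^2\le4$ by (9). By (8), the variables $X_e=\lambda(P^{[\tau]}-P)\psi_e$ satisfy $\mathbb Ee^{\pm X_e}\le e^6$. Jensen's inequality then gives
$$\mathbb E\max_e|X_e|\le6+\ln(2N_j)\le C\ln b.$$

The weight $w_e$ is the rounding of $\theta_e+X_e$. Let $w'_e$ be the integer formed in this rounding before membership of $\Sigma$ is tested, so that $|w'_e-\theta_e|\le|X_e|+1$. Then
$$|w_e-\theta_e|\le|w'_e-\theta_e|+2\theta_e^2/S.$$
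Indeed, if $w_e\ne w_e'$, the left side is $|\theta_e|$ and $|w_e'|>S$. The first term on the right then suffices when $|\theta_e|\le S/2$, and the second suffices otherwise.

Also $|\theta_e|\le2\Theta$, and $|\Psi(w)-\Psi(\theta)|$ is at most the sum over the depths of $\max_e|w_e-\theta_e|$. Therefore, on $\Omega$,
$$|\mu R-\Psi(\theta)|\le C(\ln b+\Theta^2/S).\tag{12}$$

**Extrapolating Each Level.** Apply lemma A.1 with $K=K_j$ and
$$t=t_j=\Big\lceil4K_j\ln\big(2K_jS(1+8Sk^j)^{q^j}\big)\Big\rceil\le CK_jq^j\ln b.$$
Call the resulting nodes and coefficients $\tau_{ji}$ and $\alpha_{ji}$. Define the signed measures $\bar\mu_j=\sum_i\alpha_{ji}\mu_{j,\tau_{ji}}$ and $\bar\mu=\bar\mu_1\times\dots\times\bar\mu_J$. By lemmas A.1 and A.2,
$$|\bar\mu_jR'-\mu_jR'|\le\|R'\|_\infty/S\qquad\text{whenever }R'\text{ has degree at most }q^j.\tag{13}$$

Let $R_0=R$, and let $R_j$ be the result of integrating the depth-$j$ weights of $R_{j-1}$ against $\bar\mu_j$. Integration does not raise the degree in the remaining weights, so (13) applies to $R_{j-1}$ with the deeper weights fixed. By induction,
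$$\|R_j\|_\infty\le2^jJS,\qquad\|R_j-\mu_jR_{j-1}\|_\infty\le2^{j-1}J.$$
Integrate the $j$th difference against the probability measure $\mu_{j+1}\times\dots\times\mu_J$ and sum over $j$. Whether or not $\Omega$ holds, this gives
$$|\bar\mu R-\mu R|\le2^JJ.\tag{14}$$

Combine (10), (11), (12) and (14). Off $\Omega$, use $|\bar\mu R|+\lambda\le Cm$ and $\Pr(\Omega^c)\le C/m$. The result is
$$\mathbb E\,\big|\bar\mu R-\lambda(\Phi(P)-\Phi(\hat P))\big|\le C\ln b.\tag{15}$$

**The Estimate.** Since $\tau_{ji}\ge1$, a draw $w^{j,i}$ from $\mu_{j,\tau_{ji}}$ needs a Poisson number of examples with mean at most $m_0$. Take these from block $j$. The block is too short with probability at most $(e/8)^{8m_0}\le e^{-8m_0}$. Put
$$W=\sum_{i_1,\dots,i_J}\alpha_{1i_1}\cdots\alpha_{Ji_J}\,R(w^{1,i_1},\dots,w^{J,i_J}),$$
omitting any term for which a block is too short. Then $|W|\le B:=JS\prod_j(8eK_j)^{t_j}$.

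Because $2(J-j+1)+dj\le2+J/\beta=\omega-1$,
$$\ln B\le C\sum_jb^{2(J-j+1)+dj}(\ln b)^{J+2}\le Cb^{\omega-1}(\ln b)^{J+2}=o(L).$$
So $B\le\min\{e^L,e^{m_0}\}$ for large $L$. The blocks are independent, and hence the mean of $W$ given the pilot block differs from $\bar\mu R$ by at most $BJe^{-8m_0}\le J$.

Finally, average out the auxiliary randomness and set
$$T(\vec z)=\Phi(\hat P)+\mathbb E[W\mid\vec z\,]/\lambda.$$
This function is defined without reference to $P$, and $|T|\le1+e^L/\sqrt m$. By (15), its bias is at most
$$\frac{C\ln b}\lambda\le\frac C{\sqrt m\,b^{J-1}}\le\frac C{\sqrt m\,L^\gamma}.\qquad\Box$$

# Appendix B. The Lower Bound

Theorem 3.4 is first reduced to finding two environments that generate almost the same rows but have different true losses. These are then constructed by matching moments. The norm $\|\cdot\|$ of a measure on a finite set is the sum of the moduli of its masses, and $\mathrm{Hel}^2(M,M')=\sum(\sqrt M-\sqrt{M'})^2$. Recall that $\mathrm{Hel}^2\le\|M-M'\|\le2\,\mathrm{Hel}$, and that $\mathrm{Hel}^2$ is subadditive over products.

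## B.1 Reduction to Two Environments

Let $V$, $Y$ and $\mathcal G$ be finite, and suppose $\mathcal G$ contains a constant function $g_0$. The *gain* of a task $P$ on $V\times Y$ is
$$\Gamma(P)=Pl_{g_0}-\min_gPl_g\in[0,1].$$
For two finitely supported environments $Q_0,Q_1$, call $\int\Gamma\,d(Q_0-Q_1)$ their *gap*. Write $M_0,M_1$ for the laws of their rows. The following is an application of the method of Assouad (1983).

**Lemma B.1.** *Suppose the gap is $u>0$ and $\mathrm{Hel}^2(M_0,M_1)\le\kappa/(4n)$. Then there is a problem with $2^\kappa$ representations in which every learner, in some environment, has excess true loss at least $u/16$ with probability at least $1/7$. The dimension of $l_{\mathcal G}$ and the VC-dimension of $\mathcal G$ are unchanged.*

**Proof.** Add to $V$ a point $*$ at which every $g$ takes the value of $g_0$. This changes neither dimension. Take inputs $(i,a,v)$ with $1\le i\le\kappa$ and $a\in\{0,1\}$. For $\sigma\in\{0,1\}^\kappa$, let $f_\sigma(i,a,v)$ be $v$ if $a=\sigma_i$, and $*$ otherwise.

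The environment $Q^\sigma$ chooses a tag $(i,a)$ uniformly. It draws a task from $Q_0$ if $a=\sigma_i$ and from $Q_1$ otherwise, and attaches the tag to every input. In $Q^\sigma$, the excess loss of $f_{\sigma'}$ is $u/(2\kappa)$ times the Hamming distance from $\sigma'$ to $\sigma$.

Changing one bit of $\sigma$ moves the law of a row by $\mathrm{Hel}^2(M_0,M_1)/\kappa$ in squared Hellinger distance. It therefore moves the law of $\mathbf z$ by at most one in norm. So, for uniform $\sigma$, any learner gets each bit wrong with probability at least $1/4$. The number of wrong bits is at most $\kappa$ and has mean at least $\kappa/4$. Hence it is at least $\kappa/8$ with probability at least $1/7$. The same must hold for some fixed $\sigma$. $\Box$

Rows that are sufficiently close in law can be made to have exactly the same law.

**Lemma B.2.** *If the gap is $u$ and $(2e)^m\|M_0-M_1\|\le u/2$, then there are two environments with identical row laws and gap at least $u/4$.*

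**Proof.** The polarisation identity reads
$$\frac1{m!}\sum_{\pi}\delta_{z_{\pi(1)}}\times\dots\times\delta_{z_{\pi(m)}}=\frac1{m!}\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}(-1)^{m-|I|}|I|^mP_I^m,$$
where $\pi$ runs over permutations and $P_I$ is the empirical measure of $(z_i)_{i\in I}$. The measure $M_0-M_1$ is symmetric, and $2^mm^m/m!\le(2e)^m$. Thus $M_0-M_1=\int P^m\,d\Xi(P)$ for a signed measure $\Xi$ with $\|\Xi\|\le u/2$.

The total mass of $\Xi$ is zero, so its positive and negative parts have a common mass $x\le u/2$. The environments $(Q_0+\Xi^-)/(1+x)$ and $(Q_1+\Xi^+)/(1+x)$ have the same row law. Their gap is at least $(u-x)/(1+x)\ge u/4$. $\Box$

## B.2 Matching Moments Twice

The next lemma is a standard consequence of the extremal property of Chebyshev polynomials. The one after it composes two copies of that construction, in the manner of the dual polynomials used for AND–OR trees by Bun and Thaler (2013).

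**Lemma B.3.** *For each integer $D\ge1$ there are finitely supported probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[0,1]\cup\{-D^{-2}\}$ whose moments agree up to order $D$, with $\nu_1\{-D^{-2}\}\ge2/5$.*

**Proof.** Let the $x_i$ be the $D+1$ points of $[0,1]$ at which $|\mathrm{Ch}_D(1-2x)|=1$. Let the $a_i$ be the Lagrange coefficients for evaluation at $-D^{-2}$. Their signs alternate as the values $\mathrm{Ch}_D(1-2x_i)$ do, so
$$\sum a_i=1,\qquad\sum|a_i|=\mathrm{Ch}_D(1+2D^{-2})\le\cosh2<4.$$
The measures $\sum a_i^+\delta_{x_i}$ and $\delta_{-D^{-2}}+\sum a_i^-\delta_{x_i}$ have equal moments up to order $D$. Their common mass is at most $5/2$. Normalise them. $\Box$

**Lemma B.4.** *Let $N\ge10D^2$. Let $P_x$ be a complex measure on $V\times Y$ that depends polynomially on $x\in\mathbb C^N$. Suppose that*

1. *for $x\in[-1,1]^N$, $P_x$ is a task and $\Gamma(P_x)=u\max\{0,-x_1,\dots,-x_N\}$;*
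2. *$\|P_x\|^m\le e^j$ whenever all $|x_i|\le2$ and at most $j$ coordinates are not real.*

*Then there are environments with $\|M_0-M_1\|\le2^{-D}$ and gap at least $cu/\ln^2N$.*

**Proof.** Let $\pi_0,\pi_1$ be the measures of lemma B.3 of order $D'=\lceil\log_2(4eN)\rceil$. Put $\sigma=\pi_1-\pi_0$ and $\pi_t=\pi_0+t\sigma$. Let $\nu_0,\nu_1$ be the measures of order $D$. To draw a task from $Q_a$, draw $y$ from $\nu_a$, put $t=(D^2y+1)/(D^2+1)\in[0,1]$, draw $x$ from $\pi_t^N$, and take $P_x$.

The gain is $u/D'^2$ if some coordinate of $x$ is negative, and zero otherwise. Under $Q_0$ one always has $t\ge1/(2D^2)$, so a negative coordinate occurs with probability at least $1-e^{-N/(5D^2)}\ge1-e^{-2}$. Under $Q_1$ one has $t=0$ with probability at least $2/5$, so a negative coordinate occurs with probability at most $3/5$. The gap is therefore at least $u/(4D'^2)$.

The moments of $\sigma$ vanish up to order $D'$. For a polynomial $\phi$ in one variable with values in a normed space, Cauchy's estimates therefore give
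$$\Big\|\int\phi\,d\sigma\Big\|\le2\sum_{i>D'}2^{-i}\sup_{|\zeta|\le2}\|\phi(\zeta)\|\le\frac1{2eN}\sup_{|\zeta|\le2}\|\phi(\zeta)\|.$$
Expand $\int P_x^m\,d\pi_t^N(x)=\sum_jt^jB_j$. The measure $B_j$ is a sum of $\binom Nj$ integrals, each taken against $\sigma$ in $j$ coordinates and against $\pi_0$ in the rest. Applying the last inequality $j$ times, and then condition 2, gives
$$\|B_j\|\le\binom Nj(2eN)^{-j}e^j\le2^{-j}.$$
The two laws of $t$ have the same moments up to order $D$, and their higher moments differ by at most one. Hence $\|M_0-M_1\|\le\sum_{j>D}2^{-j}=2^{-D}$. $\Box$

## B.3 Proof of Theorem 3.4

It is enough to obtain each of the two terms separately and then use the problem that gives the larger. Put $r=n/\kappa$.

The *$N$-coin problem* has $V=\{\pm1\}^N$, a single outcome, and loss $l(y,a)=a$. Its output functions are
$$g_0=\tfrac12,\qquad g_i(v)=\tfrac12+\rho v_i\quad(1\le i\le N),\qquad\text{where }\rho=\tfrac12(N+1)^{-1/(2d)}.$$
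At scales of at least $\rho$ the class is covered by $g_0$. At smaller scales it is covered by its $N+1\le\rho^{-2d}$ members. So it has dimension $d$ with $c_0=1$.

**One Coin.** For $N=1$ one has $l_{g_1}-l_{g_0}=\rho\xi$, where $\xi$ is the observed sign and $\rho$ depends only on $d$. The same relation holds, with $\rho=1$, for the two constant classifiers under zero–one loss. The next two constructions thus serve for both parts of the theorem.

Give the tasks $\xi\equiv-1$ and $\xi\equiv1$ the weights $(1\pm t)/2$ in $Q_0$, and the reverse weights in $Q_1$. The gap is $\rho t$, and $\mathrm{Hel}^2(M_0,M_1)\le2t^2$. With $t^2=1/(8r)$, lemma B.1 yields the term $\sqrt{\kappa/n}$.

Next let $D=\min\{m,\lceil\log_2(8r)\rceil\}$. There are finitely supported probability measures on $[-1,1]$ whose moments agree up to order $D$ and whose means of $|x|$ differ by at least $c/D$. This is the dual form of Bernstein's theorem on approximating $|x|$; see Cai and Low (2011). Draw $x$ from one of these measures, and let the task be $\mathbb E\xi=ax$, where $a^2=D/(4em)$. The gain is $\rho a(|x|-x)/2$. With the measures suitably ordered, the gap is at least $c/\sqrt{mD}$.

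With respect to the uniform measure, a row has density $\sum_j(ax)^je_j(\xi_1,\dots,\xi_m)$, where $e_j$ is the $j$th elementary symmetric polynomial. The $L^2$ norm of $e_j$ is $\binom mj^{1/2}\le(em/j)^{j/2}$. Hence
$$\|M_0-M_1\|\le2\sum_{D<j\le m}2^{-j}\le\frac1{4r},$$
the sum being empty if $D=m$. Lemma B.1 yields the term $c/\sqrt{m\Lambda}$. This proves the theorem for $d\le2$.

**Many Coins.** Let $d>2$. In the $N$-coin problem with $N=10D^2$, take
$$P_x(v)=\prod_i\frac{1+ax_iv_i}2,\qquad a=\frac1{4\sqrt m}.$$
Condition 1 of lemma B.4 holds with $u=\rho a$. For $|x_i|\le2$, the $i$th factor has norm one if $x_i$ is real, and norm at most $(1+4a^2)^{1/2}$ in any case. So condition 2 holds. This gives environments with
$$\|M_0-M_1\|\le2^{-D},\qquad\text{gap}\ \ge\frac c{\sqrt m\,D^{1/d}\ln^2(2D)}.\tag{16}$$

If $\ln(er)\le m$, take $D=\lceil\log_2(4r)\rceil$ and apply lemma B.1. Otherwise take $D=C_1m$ for a large integer constant $C_1\ge5$. Then $(2e)^m2^{-D}\le2^{-D/2}$, while the gap is at least $cD^{-3}$. So lemma B.2 applies, and after it lemma B.1 applies for every $n$. In both cases $D\le C\Lambda$, which proves the first part of the theorem.

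**Classification.** Let $d\ge3$ be an integer, let $\ln(er)\le m^{1/4}$, and put $D=\lceil\log_2(4r)\rceil$. Let $q$ be the least power of two with $q^d\ge10D^2$. Then $q^d\le CD^2\le C\sqrt m$.

Take $V$ to be the $d$-dimensional projective space over the field with $q$ elements. It has $N$ points and $N$ hyperplanes $H_1,\dots,H_N$, where $q^d\le N\le2q^d$. Each hyperplane contains $k=(q^d-1)/(q-1)$ points, and each point lies on $k$ hyperplanes. Two distinct hyperplanes share $k'=k-q^{d-1}$ points, and $k^2-Nk'=k-k'>0$.

Let $Y=\{\pm1\}$ and $g_0\equiv-1$. Let $g_i$ equal $1$ on $H_i$ and $-1$ elsewhere. A shattered set lies in a hyperplane. It is also linearly independent, since a hyperplane containing some points contains their span. So the VC-dimension is at most $d$.

Put $\phi_i=\mathbf 1_{H_i}-k'/k$. Then
$$\sum_v\phi_i(v)\mathbf 1_{H_j}(v)=q^{d-1}\mathbf 1[i=j],\qquad\sum_i|\phi_i(v)|\le2k\le4q^{d-1}.$$
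Also $\sum_v\phi_i(v)=k-Nk'/k>0$. Thus the Gram matrix of the $\phi_i$ is $q^{d-1}$ times the identity, minus a nonnegative multiple of the all-ones matrix. Its largest eigenvalue is at most $q^{d-1}$.

Define
$$P_x(v,y)=\frac{1-y\,\eta_x(v)}{2N},\qquad\eta_x=a\sum_ix_i\phi_i,\qquad a=c_1\sqrt{q/m}.$$
Choose the constant $c_1\le1/2$ small enough that $|\eta_x|\le8aq^{d-1}\le1/2$ whenever all $|x_i|\le2$. Since $l_{g_i}-l_{g_0}=-y\mathbf 1_{H_i}$, condition 1 of lemma B.4 holds with
$$u=aq^{d-1}/N\ge c/\sqrt{qm}\ge cD^{-1/d}/\sqrt m.$$
For condition 2, use the inequality $|\zeta|\le\operatorname{Re}\zeta+(\operatorname{Im}\zeta)^2$, valid when $\operatorname{Re}\zeta\ge1/2$. If at most $j$ coordinates of $x$ are not real, it gives
$$\|P_x\|\le1+\frac1N\sum_v(\operatorname{Im}\eta_x(v))^2\le1+\frac{4ja^2}q\le1+\frac jm.$$
So (16) holds for this problem too, and lemma B.1 completes the proof. $\Box$

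# Appendix C. Bounding the Capacity of Linear Representations

The bound used in example 3.1 follows from the sampling argument of Dudley (1978), together with a count of sign patterns. Aliakbarpour et al. (2024) also count sign patterns for this model.

**Lemma C.1.** *In example 3.1, for $0<\varepsilon<1$,*
$$\ln\mathcal C_m(\varepsilon,\mathcal F)=O\big(pk\,(k\ln(2m)+\ln(1/\varepsilon))\big).$$

**Proof.** Let $f_1,\dots,f_N$ be pairwise more than $\varepsilon$ apart in a pseudo-metric $M\Delta$. Put $W=pk$ and $u=(\ln N)/W$, and assume $u\ge1$. Since $\Delta\le1$, a row drawn from $M$ gives a specified pair positive distance with probability greater than $\varepsilon$. By the union bound, there are $t=\lceil2(\ln N)/\varepsilon\rceil$ rows such that each pair has positive distance on at least one of them.

The labellings that $\mathcal G\circ f$ produces on a row are determined by the signs of the minors of the matrix with columns $(f(x_j),1)$, because those signs determine its oriented matroid (Björner et al., 1999). There are at most $(m+1)^{k+1}$ minors per row. Each is a polynomial of degree at most $k$ in the $W$ entries of $f$.

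Now $s\ge W$ polynomials of degree at most $k$ in $W$ variables take at most $(8eks/W)^W$ patterns of signs in $\{-,0,+\}$. This is Warren's bound in the form given by Goldberg and Jerrum (1995). The $f_i$ give distinct patterns, and $t\le3uW/\varepsilon$, so
$$e^u\le24ek(m+1)^{k+1}u/\varepsilon.$$
Hence $u=O(k\ln(2m)+\ln(1/\varepsilon))$. A maximal separated set is a cover, and the lemma follows. $\Box$
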